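# The Price of Tractable Optimism: Implementing LinUCB on $\ell_p$ Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

LinUCB chooses its action by maximizing $x^\top\theta$ over an action set and a confidence ellipsoid. On $\ell_p$ balls with $p>2$, this problem is NP-hard to approximate. We ask by what factor the ellipsoid must be enlarged before one can efficiently find a pair that matches the original optimum. The answer is exactly $\sqrt{p-1}$. A deterministic polynomial-time algorithm attains this factor, every smaller factor is NP-hard, and no constant factor suffices on the hypercube unless $\mathcal P=\mathcal{NP}$. As a consequence, an optimistic algorithm achieves regret $\tilde O(d\sqrt{pT})$ in polynomial time on adaptively chosen affine images of $\ell_p$ balls.

## 1 Introduction

### 1.1 Optimism in Linear Bandits

In round $t$, a learner is shown a compact subset $\mathcal X_t$ of the Euclidean unit ball of $\mathbb R^d$, which may depend on the past. It plays $x_t\in\mathcal X_t$ and observes $y_t=x_t^\top\zeta+z_t$. The parameter $\zeta$ is unknown, $\|\zeta\|_2\le1$, and $z_t$ is conditionally $\sigma^2$-subgaussian. The regret is

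$$R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}x^\top\zeta-x_t^\top\zeta\Big).$$

LinUCB [1, 13] has regret $\tilde O(d\sqrt T)$. Each of its rounds solves an instance of

$$\text{maximize } x^\top\theta\ \text{ over }\ \mathcal X\times\Theta,\qquad \Theta=\{\theta:\|\theta-c\|_W\le1\},\tag{$P_B$}$$

where $W\succ0$ and $\Theta$ is a confidence set for $\zeta$.

Zhang, Hadiji and Combes [20] solve $P_B$ efficiently when $\mathcal X$ is a centered ellipsoid. They also identify two obstacles. First, $P_B$ is NP-hard to approximate on $\ell_p$ balls with $p>2$. Second, solving it only up to a fixed ratio $1-\varepsilon$ can cause linear regret. Together these appear to rule out efficient optimism on such balls.

### 1.2 Inflated Bilinear Maximization

There is another way to relax $P_B$: keep the objective value, and let $\theta$ leave the ellipsoid. For $\alpha\ge1$, define

$$\Theta_\alpha=\{\theta:\|\theta-c\|_W\le\alpha\},\qquad v(\alpha)=\max_{(x,\theta)\in\mathcal X\times\Theta_\alpha}x^\top\theta .$$

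**Definition 1.** A pair $(x,\theta)\in\mathcal X\times\Theta_\alpha$ is *$(\alpha,\varepsilon)$-optimistic* if $x^\top\theta\ge v(1)-\varepsilon$. We call $\alpha$ the *inflation*.

Playing such pairs only multiplies the regret bound of LinUCB by $(1+\alpha)/2$ and adds $\varepsilon T$. This leads to our question: *on the sets where $P_B$ is hard, what is the smallest inflation achievable in polynomial time?*

### 1.3 Our Contributions

1. For $2\le p<\infty$, we give an algorithm, `SignRound`, that achieves inflation $\sqrt{p-1}$ on every linear image of an $\ell_p$ ball. It solves one convex program and then makes $d$ greedy sign choices.
2. For $2<p\le\infty$, we prove that every constant inflation below $\sqrt{p-1}$ is NP-hard. This remains true if a small constant fraction of the objective may also be lost.
3. We deduce a deterministic polynomial-time learner with regret $\tilde O(d\sqrt{pT})$ when an adaptive adversary presents a new affine image of an $\ell_p$ ball in each round.

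### 1.4 Related Work

**Efficient linear bandits.** Dani, Hayes and Kakade [13] enclose the ellipsoid in a cross-polytope. This gives inflation $\sqrt d$ whenever linear optimization over $\mathcal X$ is easy, and it is the best earlier bound we know for $\ell_p$ balls with $p>2$ and general $\Theta$. Inflation $1$ is available for $p\ge2$ and diagonal $W$ [20], and for two arbitrary ellipsoids [10]. Thompson sampling has regret $\tilde O(d^{3/2}\sqrt T)$ on changing action sets [3]. Randomized methods reach the rate $d\sqrt T$ on smooth, strongly convex sets [2] and, very recently, on all compact convex sets [14]. Both results are stated for a fixed action set.

**Combinatorial semi-bandits.** The idea of approximating only the exploration bonus comes from Perrault, Perchet and Valko [18] and from Cuvelier, Combes and Gourdin [12]. Definition 1 is the criterion of [12], which treats diagonal $W$.

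**Matrix norms.** When $c=0$, inflation is the same as an approximation factor for the $p\to2$ operator norm. Its threshold is $1/\gamma_q$, where $q=p/(p-1)$ and $\gamma_q$ is the $L^q$ norm of a standard Gaussian. The algorithm is due to Nesterov and Steinberg [17, 19]. The hardness is due to Briët, Regev and Saket [9] and to Bhattiprolu et al. [7]. That threshold never exceeds $\sqrt{\pi/2}$, so the center changes the answer:

| Action set | Threshold for $c=0$ (known) | Threshold for general $c$ (this paper) |
|---|---|---|
| $\ell_p$ ball | $1/\gamma_q$ | $\sqrt{p-1}$ |
| $\ell_4$ ball | $\approx1.15$ | $\sqrt3\approx1.73$ |
| hypercube | $\sqrt{\pi/2}$ | $\infty$ |

**Techniques.** Our relaxation is a non-centered form of the one in [17, 19]. Rounding by signs in an eigenbasis appears in [16]. Lemma 1 is a variant of the sharp uniform convexity inequality for $L^q$ [4], whose symmetric case is Bonami's two-point inequality [8]. Our reduction starts from Chan's theorem [11] and averages tests over many scales. Bhattiprolu [6] uses multiscale tests of a similar form for subspace distortion. There, some scale must detect a concentrated vector. Here, a concentrated vector must be unable to exploit more than a few scales.

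Section 2 states the main theorem. Sections 3 and 4 prove its two halves, and Section 5 lists open questions. Auxiliary proofs are in the appendix.

**Some notation.** We write $\|z\|_W^2=z^\top Wz$, and $B_{p,n}$ for the unit $\ell_p$ ball of $\mathbb R^n$. The exponent $p$ is a fixed rational number or $\infty$. Its conjugate is $q$, so that $q-1=1/(p-1)$. The all-ones vector is $\mathbf 1$.

## 2 Model and Complexity

### 2.1 Inflated LinUCB

Let $V_t=I+\sum_{s\le t}x_sx_s^\top$ and $\hat\zeta_t=V_t^{-1}\sum_{s\le t}y_sx_s$. For $\delta\in(0,1)$, let

$$\beta=1+\sigma\sqrt{2\log(1/\delta)+d\log(1+T/d)}.$$

The standard analysis of LinUCB gives the following bound.

**Proposition 1.** Suppose that in every round $(x_t,\theta_t)$ is $(\alpha,\varepsilon)$-optimistic for $\mathcal X=\mathcal X_t$, $c=\hat\zeta_{t-1}$ and $W=V_{t-1}/\beta^2$. Then, with probability at least $1-\delta$,

$$R_T\le(1+\alpha)\beta\sqrt{2dT\log(1+T/d)}+\varepsilon T .$$

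*Proof.* By [1, Theorem 2], with probability at least $1-\delta$ we have $\|\zeta-\hat\zeta_t\|_{V_t}\le\beta$ for all $t\le T$. On this event, the regret of round $t$ is at most

$$x_t^\top(\theta_t-\zeta)+\varepsilon\le(1+\alpha)\beta\|x_t\|_{V_{t-1}^{-1}}+\varepsilon .$$

By [1, Lemma 11], $\sum_t\|x_t\|^2_{V_{t-1}^{-1}}\le2d\log(1+T/d)$. The Cauchy–Schwarz inequality concludes. ∎

### 2.2 Equivalent Formulation

**Proposition 2.** Let $p>1$ and $\mathcal X=AB_{p,n}$ with $A\in\mathbb R^{d\times n}$. Set $b=A^\top c$ and $M=A^\top W^{-1/2}$. Then

$$v(\alpha)=\max_{x\in\mathcal X}\big\{c^\top x+\alpha\|x\|_{W^{-1}}\big\}=\max_{\|u\|_2\le\alpha}\|b+Mu\|_q .$$

Every $u$ with $\|u\|_2\le\alpha$ yields an explicit pair in $\mathcal X\times\Theta_\alpha$ of value $\|b+Mu\|_q$.

*Proof.* Write $\theta=c+W^{-1/2}u$. Maximizing over $u$ first gives the first expression. For fixed $u$, put $w=A^\top\theta=b+Mu$. By Hölder's inequality, the maximum over $x$ is $\|w\|_q$. It is attained at $x=Ay$ with $y_i=\operatorname{sign}(w_i)(|w_i|/\|w\|_q)^{q-1}$, or at $x=0$ if $w=0$. ∎

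### 2.3 $\ell_p$ Balls with $p<2$

For $p=1$, enumerating the vertices solves $P_B$ exactly [20]. For $1<p<2$, the center affects the answer only by a constant factor, as we prove in Appendix A.

**Proposition 3.** Let $1<p<2$. There is a constant $C_p$ with the following property. Given a unit vector $u$ with $\|Mu\|_q\ge\|M\|_{2\to q}/\gamma$, one can find a $(C_p\gamma,0)$-optimistic pair with one eigenvector computation. Conversely, when $c=0$, an $(\alpha,0)$-optimistic pair yields such a vector with $\gamma=\alpha$.

In this range our question is therefore the known problem of approximating hypercontractive norms. For example, for $p=4/3$ no constant is achievable under the Exponential Time Hypothesis [5].

### 2.4 $\ell_p$ Balls with $p\ge2$

**Theorem 1 (The threshold is $\sqrt{p-1}$).**

1. Let $2\le p<\infty$ and $\mathcal X=AB_{p,n}$. A $(\sqrt{p-1},\varepsilon)$-optimistic pair can be computed deterministically in time polynomial in the input size and $\log(1/\varepsilon)$.
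2. Let $2<p\le\infty$ and $1\le\alpha<\sqrt{p-1}$. There are constants $0<\rho_0<\rho_1$ such that, for $\mathcal X=B_{p,d}$, $c=\mathbf 1$ and a rational input matrix $W\succ0$, it is NP-hard to distinguish
$$v(1)\ge\rho_1d^{1/q}\qquad\text{from}\qquad v(\alpha)\le\rho_0d^{1/q}.$$

The value of any pair in $\mathcal X\times\Theta_\alpha$ with $x^\top\theta>(\rho_0/\rho_1)\,v(1)$ decides between the two cases of Part 2. Finding such a pair is therefore NP-hard. The case $\alpha=1$ is the hardness of approximating $P_B$ shown in [20]. Like that result, Part 2 concerns the optimization step and is not a lower bound on regret.

**Corollary 1.** Let $2\le p<\infty$, and let the sets $\mathcal X_t=a_t+A_tB_{p,n_t}$ be chosen adaptively. A deterministic learner achieves, with probability at least $1-\delta$,

$$R_T\le\big(1+\sqrt{p-1}\big)\beta\sqrt{2dT\log(1+T/d)}+\sqrt T .$$

In round $t$ it calls the algorithm of Theorem 1 once if $a_t=0$, and $O(\beta\sqrt T)$ times otherwise.

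*Proof.* Apply Proposition 1 with $\varepsilon=T^{-1/2}$. Use Theorem 1 if $a_t=0$. Otherwise use Proposition 4 below, noting that $\|x\|_{W^{-1}}\le\beta$ on $\mathcal X_t$. ∎

## 3 The `SignRound` Algorithm for $\ell_p$ Balls

### 3.1 The Algorithm

In this section $2\le p<\infty$ and $\alpha=\sqrt{p-1}$. Thus $1<q\le2$ and $(q-1)\alpha^2=1$.

Let $M_i$ be the $i$-th row of $M$. We replace the vector $u$ of Proposition 2 by a mean $\mu$ and a second-moment matrix $U$. Define

$$\mathcal K=\{(\mu,U):U\succeq\mu\mu^\top,\ \operatorname{tr}U\le1\},\qquad Y_i(\mu,U)=b_i^2+2b_iM_i\mu+M_iUM_i^\top ,$$

and consider the relaxation

$$\text{maximize }\ \Phi(\mu,U)=\sum_{i=1}^nY_i(\mu,U)^{q/2}\ \text{ over }\ \mathcal K.\tag{$P_R$}$$

The set $\mathcal K$ is convex and compact, and each $Y_i$ is affine and nonnegative on it. Since $q\le2$, $\Phi$ is concave. The algorithm solves $P_R$ and then removes the variance, one eigendirection at a time.

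> **Algorithm 1: `SignRound`**
>
> **Input:** $A$, $W$, $c$ and an accuracy $\varepsilon>0$.
>
> 1. Form $b$ and $M$. Compute $(\mu,U)\in\mathcal K$ with $\Phi(\mu,U)\ge\max_{\mathcal K}\Phi-\varepsilon^q$.
> 2. Write $U-\mu\mu^\top=\sum_{j=1}^ds_j\phi_j\phi_j^\top$ with $(\phi_j)$ orthonormal. Set $m_j=\phi_j^\top\mu$, $r_j=\sqrt{m_j^2+s_j}$ and $h_{ij}=M_i\phi_j$.
> 3. For $j=1,\dots,d$, replace $(m_j,s_j)$ by whichever of $(\alpha r_j,0)$ and $(-\alpha r_j,0)$ gives the larger value of
> $$\Psi(m,s)=\sum_{i=1}^n\Big(\Big(b_i+\sum_lh_{il}m_l\Big)^2+\sum_lh_{il}^2s_l\Big)^{q/2}.$$
>
> **Output:** the pair that Proposition 2 associates with $\hat u=\sum_jm_j\phi_j$.

**Remark 1 (Computational complexity).** Line 1 takes time polynomial in the input size and $\log(1/\varepsilon)$ by the ellipsoid method [15]. The rest takes one eigendecomposition and $O(nd^2)$ operations. Appendix B treats finite precision.

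### 3.2 Algorithm Rationale and Correctness

The analysis rests on one inequality. After inflation by $\alpha$, a two-valued variable with the right mean does as well in $L^q$ as the relaxation claims in $L^2$.

**Lemma 1.** Let $|m|\le r$, and let $Z$ take values in $\{\pm\alpha r\}$ with $\mathbb EZ=m$. For all $a,h\in\mathbb R$ and $w\ge0$,

$$\mathbb E\big((a+hZ)^2+w\big)^{q/2}\ge\big(a^2+2ahm+h^2r^2+w\big)^{q/2}.$$

*Proof.* By continuity we may assume $w>0$. Put

$$F_t=\big((a+thZ)^2+w\big)^{1/2},\qquad G(t)=\mathbb EF_t^q,\qquad N(t)=G(t)^{2/q}.$$

We have $q\le2$, $(a+thZ)^2\le F_t^2$ and $(q-1)Z^2=r^2$. Hence

$$\partial_t^2F_t^q=qh^2Z^2F_t^{q-2}\Big(1+(q-2)\frac{(a+thZ)^2}{F_t^2}\Big)\ge qh^2r^2F_t^{q-2}.$$

The map $y\mapsto y^{1-2/q}$ is convex, so Jensen's inequality gives $G''\ge qh^2r^2G^{1-2/q}$. Since $2/q\ge1$,

$$N''\ge\tfrac2q\,G^{2/q-1}G''\ge2h^2r^2 .$$

Finally, $N(0)=a^2+w$ and $N'(0)=2ahm$. Taylor's formula gives $N(1)\ge a^2+w+2ahm+h^2r^2$. ∎

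The next theorem and Remark 1 prove Part 1 of Theorem 1.

**Theorem 2 (Correctness of `SignRound`).** Started from any $(\mu,U)\in\mathcal K$, lines 2 and 3 produce $\hat u$ with

$$\|\hat u\|_2\le\sqrt{p-1}\qquad\text{and}\qquad\|b+M\hat u\|_q^q\ge\Phi(\mu,U).$$

The output of Algorithm 1 is $(\sqrt{p-1},\varepsilon)$-optimistic.

*Proof.* **Step 1: The norm.** For any choice of signs,

$$\|\hat u\|_2^2=\alpha^2\sum_jr_j^2=\alpha^2\operatorname{tr}U\le\alpha^2 .$$

**Step 2: $\Psi$ never decreases.** At the start of iteration $j$, set

$$a_i=b_i+\sum_{l\ne j}h_{il}m_l,\qquad w_i=\sum_{l\ne j}h_{il}^2s_l .$$

The pair $(m_j,s_j)$ still has its initial value, so the current value of $\Psi$ is

$$\sum_i\big(a_i^2+2a_ih_{ij}m_j+h_{ij}^2r_j^2+w_i\big)^{q/2}.$$

Let $Z\in\{\pm\alpha r_j\}$ have mean $m_j$. Such a variable exists because $|m_j|\le r_j\le\alpha r_j$. Apply Lemma 1 to every term with this same $Z$. It shows that replacing $(m_j,s_j)$ by $(Z,0)$ does not decrease $\Psi$ in expectation. The better of the two signs therefore does not decrease $\Psi$.

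Initially $\Psi=\Phi(\mu,U)$, and at the end $\Psi=\|b+M\hat u\|_q^q$. This proves the second inequality.

**Step 3: Optimism.** If $\|u\|_2\le1$, then $(u,uu^\top)\in\mathcal K$ and $\Phi(u,uu^\top)=\|b+Mu\|_q^q$. Hence $\max_{\mathcal K}\Phi\ge v(1)^q$, and

$$v(1)^q\le\|b+M\hat u\|_q^q+\varepsilon^q\le\big(\|b+M\hat u\|_q+\varepsilon\big)^q .\qquad∎$$

### 3.3 Translated Balls and Enclosing Ellipsoids

We record two consequences, both proved in Appendix B. The first removes the symmetry of the action set.

**Proposition 4.** Let $\mathcal X=a+AB_{p,n}$, and let $\Lambda\ge\max_{x\in\mathcal X}\|x\|_{W^{-1}}$ be known. A $(\sqrt{p-1},\varepsilon)$-optimistic pair can be found with $O(1+\Lambda/\varepsilon)$ calls to `SignRound`.

The second is a non-centered analogue of the classical Grothendieck–Maurey factorization. It places every instance on the $\ell_p$ ball within inflation $\sqrt{p-1}$ of an instance solved by the `MaxNorm` algorithm of [20].

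**Proposition 5.** Let $\mathcal X=B_{p,d}$ with $2<p<\infty$. Let $\mathcal E$ range over the centered, axis-aligned ellipsoids that contain $\mathcal X$. For every ellipsoid $\Theta$,

$$v(1)\le\inf_{\mathcal E}\ \max_{(x,\theta)\in\mathcal E\times\Theta}x^\top\theta\le v\big(\sqrt{p-1}\big).$$

## 4 Hardness Below the Threshold

### 4.1 The Source Problem

Let $k\ge2$, $\mathcal I=\mathbb F_2^k\setminus\{0\}$ and $K=2^k-1$. The *Hadamard code* consists of the $2^k$ vectors $((-1)^{\langle i,y\rangle})_{i\in\mathcal I}$ with $y\in\mathbb F_2^k$. It is a subgroup of $\{\pm1\}^{\mathcal I}$, and the coordinates of a uniform codeword are unbiased and pairwise independent.

A *Hadamard instance* has a set of variables $\mathcal V$, partitioned into parts $(\mathcal V_i)_{i\in\mathcal I}$, and a list of constraints. For each $i\in\mathcal I$, a constraint $e$ specifies a variable $\xi_{e,i}\in\mathcal V_i$ and a sign $\sigma_{e,i}$. For $f\in\mathbb R^{\mathcal V}$, define $f_e\in\mathbb R^{\mathcal I}$ by

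$$f_e(i)=\sigma_{e,i}\,f(\xi_{e,i}).$$

An assignment $f\in\{\pm1\}^{\mathcal V}$ satisfies $e$ if $f_e$ is a codeword. We use the following special case of Chan's theorem on pairwise independent subgroups, in its $K$-partite form.

**Theorem 3 (Chan [11]).** For all $k\ge2$ and $\delta>0$, it is NP-hard to distinguish the following Hadamard instances.

- YES: some assignment satisfies at least a fraction $1-\delta$ of the constraints.
- NO: every assignment satisfies at most a fraction $2^{k-K}+\delta$ of them.

Constraints may be repeated, which accounts for weights at an arbitrarily small cost in $\delta$. We delete unused variables. We need two elementary lemmas, proved in Appendix C.

**Lemma 2.** In a NO instance, let $i_1,\dots,i_4\in\mathcal I$ be distinct with $i_1+i_2+i_3+i_4=0$. Then every $f\in[-1,1]^{\mathcal V}$ satisfies

$$\mathbb E_e\big[f_e(i_1)f_e(i_2)f_e(i_3)f_e(i_4)\big]\le2^K\delta .$$

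**Lemma 3.** Let $1\le q<2$, $\kappa=q(q-1)/2$ and $\psi(t)=|1+t|^q-1-qt$. For every $\eta\in(0,1)$ there is $C>0$ such that, for all real $t_1,t_2,t_3$,

$$\psi(t_1+t_2+t_3)\le(\kappa+\eta)t_1^2+C\big(t_1^4+t_2^2+|t_3|^q\big).$$

### 4.2 Rationale

We build coordinates of the form $1-\lambda S(f)$, where $\lambda$ is small and $S(f)$ is linear in $f$ with mean zero over the coordinates. A satisfying assignment makes each coordinate equal to $\pm(1+\lambda)$. This raises the $q$-th moment by about $q\lambda$.

In a NO instance, a bounded $f$ of norm $\alpha$ produces a diffuse perturbation of variance about $2\lambda\alpha^2$. By Taylor expansion, it gains about $q(q-1)\alpha^2\lambda$. This is smaller than $q\lambda$ exactly when $\alpha^2<p-1$.

The difficulty is that $f$ need not be bounded. Rare entries of size $\lambda^{-1/2}$ invalidate the expansion. Much larger entries are harmless again, because $q<2$. Each value of $\lambda$ is thus vulnerable to only one window of magnitudes. We use many values of $\lambda$ with disjoint windows, so that $f$ has little mass in most of them.

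### 4.3 Proof of Part 2 of Theorem 1

Here $1\le q<2$. The assumption on $\alpha$ says that $\Gamma=1-(q-1)\alpha^2$ is positive.

**Step 1: Constants.** Let $\eta=\Gamma/(10\alpha^2)$, take $C$ from Lemma 3, and set $J=\lceil4C\alpha^2/\eta\rceil$ and $\tau_0=1$. For $j=1,\dots,J$ in turn, choose $N_j=2^{k_j}\ge4$ so large that $\lambda_j=2/(N_j-2)$ satisfies

$$\lambda_j\big(2\alpha^2+64C\tau_{j-1}^4\big)\le\eta,\tag{1}$$

and then choose $\tau_j>\tau_{j-1}$ so large that

$$4C\alpha^2N_j\tau_j^{q-2}\le\eta .\tag{2}$$

We will use the relations

$$\lambda_j\le1,\qquad\lambda_jN_j\le4,\qquad\lambda_j(N_j-1)=2+\lambda_j .\tag{3}$$

Let $\bar\lambda=J/\sum_j\lambda_j^{-1}\le1$. Take an instance from Theorem 3 with

$$k=\max_jk_j,\qquad\delta=\min\big(2^{-K-k},\ \Gamma\bar\lambda/16\big).$$

All these constants depend only on $p$ and $\alpha$.

**Step 2: Construction.** Equip $\mathbb R^{\mathcal V}$ with the norm

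$$\|f\|^2=\mathbb E_{e,i}\,f_e(i)^2=f^\top Df,$$

where $e$ and $i$ are uniform. The matrix $D$ is diagonal, rational and positive definite.

A *test of scale $j$* is a triple $(e,H,y)$. It consists of a constraint $e$, a subspace $H\subseteq\mathbb F_2^k$ of dimension $k_j$, and a vector $y\in\mathbb F_2^k$. Its linear form is

$$S(f)=\sum_{i\in H\setminus\{0\}}(-1)^{\langle i,y\rangle}f_e(i).$$

Write $\mathbb E_j$ for the uniform average over tests of scale $j$.

Let $n_j$ be the number of subspaces of dimension $k_j$. Create $\lambda_j^{-1}\prod_{l\ne j}n_l$ coordinates for each test of scale $j$. This number is an integer, since $\lambda_j^{-1}=N_j/2-1$. The total number $d$ of coordinates is linear in the number of constraints, and a fraction $\bar\lambda/(J\lambda_j)$ of them have scale $j$.

Define the linear map $L:\mathbb R^{\mathcal V}\to\mathbb R^d$ by assigning to each coordinate of scale $j$ the value $-\lambda_jS(f)$ of its test. Then

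$$\frac1d\|\mathbf 1+Lf\|_q^q=1+\frac{\bar\lambda}J\sum_{j=1}^JG_j(f),\qquad G_j(f)=\frac{\mathbb E_j|1-\lambda_jS(f)|^q-1}{\lambda_j}.\tag{4}$$

**Step 3: YES instances.** Let $f\in\{\pm1\}^{\mathcal V}$ satisfy at least a fraction $1-\delta$ of the constraints. Note that $\|f\|=1$.

If $e$ is satisfied, then $f_e(i)=(-1)^{\langle i,y_0\rangle}$ for some $y_0$. So $S(f)$ is the sum of a character over $H\setminus\{0\}$, and equals $N_j-1$ or $-1$. By (3), $|1-\lambda_jS(f)|=1+\lambda_j$ in both cases. Since $(1+\lambda_j)^q\ge1+q\lambda_j$,

$$\frac1d\|\mathbf 1+Lf\|_q^q\ge(1-\delta)(1+q\bar\lambda)\ge1+\bar\lambda\Big(q-\frac\Gamma4\Big).\tag{5}$$

**Step 4: Moments of a test.** Every $i\in\mathcal I$ lies in $H$ with probability $(N_j-1)/K$. For any $g\in\mathbb R^{\mathcal V}$, orthogonality of characters and the power mean inequality give

$$\mathbb E_jS(g)=0,\qquad\mathbb E_jS(g)^2=(N_j-1)\|g\|^2,\qquad\mathbb E_j|S(g)|^q\le N_j^q\,\mathbb E_{e,i}|g_e(i)|^q .\tag{6}$$

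Now suppose that the instance is a NO instance and that $\|g\|_\infty\le\tau$. Fix $H$. The average of $S(g)^4$ over $y$ and $e$ is the sum of $\mathbb E_e\prod_{l=1}^4g_e(i_l)$ over the quadruples in $H\setminus\{0\}$ with sum zero. These are of two kinds.

- A quadruple with a repeated entry consists of two equal pairs. There are at most $3N_j^2$ of these, and each contributes at most $\tau^4$.
- There are at most $N_j^3$ quadruples with distinct entries. By Lemma 2, each contributes at most $2^K\delta\tau^4\le\tau^4/N_j$.

Therefore

$$\mathbb E_jS(g)^4\le4\tau^4N_j^2 .\tag{7}$$

**Step 5: NO instances.** Let $f\in\mathbb R^{\mathcal V}$ be arbitrary with $\|f\|\le\alpha$. At scale $j$, split

$$f=f_j^{\rm lo}+f_j^{\rm mid}+f_j^{\rm hi},$$

where the three parts keep the entries of absolute value in $[0,\tau_{j-1}]$, $(\tau_{j-1},\tau_j]$ and $(\tau_j,\infty)$ respectively. Since $q<2$,

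$$\mathbb E_{e,i}\big|(f_j^{\rm hi})_e(i)\big|^q\le\tau_j^{q-2}\alpha^2 .$$

As $\mathbb E_jS(f)=0$, we have $G_j(f)=\lambda_j^{-1}\mathbb E_j\psi(-\lambda_jS(f))$. Apply Lemma 3, taking for $t_1,t_2,t_3$ the values of $-\lambda_jS$ on the three parts. By (6) and (7),

$$G_j(f)\le(\kappa+\eta)\lambda_j(N_j-1)\alpha^2+C\Big(4\tau_{j-1}^4\lambda_j^3N_j^2+\lambda_jN_j\|f_j^{\rm mid}\|^2+\lambda_j^{q-1}N_j^q\tau_j^{q-2}\alpha^2\Big).$$

Using (3) and $\kappa+\eta\le2$, and then (1) and (2), we obtain

$$\begin{aligned}G_j(f)&\le2(\kappa+\eta)\alpha^2+\lambda_j\big(2\alpha^2+64C\tau_{j-1}^4\big)+4C\|f_j^{\rm mid}\|^2+4C\alpha^2N_j\tau_j^{q-2}\\&\le2(\kappa+\eta)\alpha^2+2\eta+4C\|f_j^{\rm mid}\|^2 .\end{aligned}$$

The vectors $f_1^{\rm mid},\dots,f_J^{\rm mid}$ have disjoint supports, so $\sum_j\|f_j^{\rm mid}\|^2\le\alpha^2$. By the choice of $J$ and $\eta$,

$$\frac1J\sum_jG_j(f)\le2\kappa\alpha^2+2\eta\alpha^2+3\eta\le q(1-\Gamma)+\frac\Gamma2\le q-\frac\Gamma2 .$$

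With (4), this shows that every $f$ with $\|f\|\le\alpha$ satisfies

$$\frac1d\|\mathbf 1+Lf\|_q^q\le1+\bar\lambda\Big(q-\frac\Gamma2\Big).\tag{8}$$

**Step 6: A full-dimensional ellipsoid.** Let $Q=LD^{-1}L^\top$. For $s\ge1$, Hölder's inequality and the Cauchy–Schwarz inequality give

$$v_0(s):=\max_{\|f\|\le s}\|\mathbf 1+Lf\|_q=\max_{x\in B_{p,d}}\Big\{\mathbf 1^\top x+s\sqrt{x^\top Qx}\Big\}.$$

The reduction outputs $c=\mathbf 1$ and $W=(Q+\nu^2I)^{-1}$, for a rational constant $\nu>0$. On $B_{p,d}$ we have $\|x\|_2\le\|x\|_1\le d^{1/q}$. Proposition 2 then gives

$$v_0(s)\le v(s)\le v_0(s)+s\nu d^{1/q}.$$

Set

$$\rho_1=\big(1+\bar\lambda(q-\Gamma/4)\big)^{1/q},\qquad\rho_0=\big(1+\bar\lambda(q-\Gamma/2)\big)^{1/q}+\alpha\nu,$$

and choose $\nu$ small enough that $\rho_0<\rho_1$. By (5), YES instances have $v(1)\ge\rho_1d^{1/q}$. By (8), NO instances have $v(\alpha)\le\rho_0d^{1/q}$. The reduction is deterministic and runs in polynomial time. ∎

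## 5 Future Work

Three questions remain. (i) On the hypercube, the best polynomial-time inflation is at most $\sqrt d$, and it is unbounded unless $\mathcal P=\mathcal{NP}$. How fast does it grow? (ii) Is $\sqrt{p-1}$ also the threshold for Schatten $p$-norm balls? (iii) We have not tested `SignRound` numerically. Can the duality behind Proposition 5 be used to solve $P_R$ with a small number of calls to `MaxNorm`?

## Appendix A: Proofs for Section 2

*Proof of Proposition 3.* Here $q>2$. There are constants $0<\kappa_-\le1\le\kappa_+$ such that, for all real $a$ and $h\ne0$,

$$\kappa_-\le\frac{|a+h|^q-|a|^q-q|a|^{q-2}ah}{|a|^{q-2}h^2+|h|^q}\le\kappa_+ .$$

Indeed, the ratio equals $1$ if $a=0$, and otherwise homogeneity reduces to $a=1$. In that case the ratio is positive and continuous in $h$. It tends to $q(q-1)/2$ at $0$ and to $1$ at infinity.

Define

$$T_1(u)=q\sum_i|b_i|^{q-2}b_i(Mu)_i,\qquad T_2(u)=\sum_i|b_i|^{q-2}(Mu)_i^2,\qquad T_3(u)=\|Mu\|_q^q .$$

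The increment $\Delta(u)=\|b+Mu\|_q^q-\|b\|_q^q$ then satisfies

$$T_1+\kappa_-(T_2+T_3)\le\Delta\le T_1+\kappa_+(T_2+T_3).$$

Let $T^\star$ be the largest of the maxima of $T_1,T_2,T_3$ on the unit ball. On that ball, $\Delta\le3\kappa_+T^\star$.

Compute unit maximizers $u_1$ of the linear form $T_1$ and $u_2$ of the quadratic form $T_2$. Let $u_3$ be the given vector. Choose the signs of $u_2$ and $u_3$ so that $T_1$ is nonnegative on them. Set $\alpha=3\gamma\kappa_+/\kappa_-$. For the index $l$ that attains $T^\star$,

$$\Delta(\alpha u_l)\ge\min\big\{\alpha,\ \kappa_-\alpha^2,\ \kappa_-(\alpha/\gamma)^q\big\}\,T^\star\ge3\kappa_+T^\star .$$

So the best of $\alpha u_1,\alpha u_2,\alpha u_3$ gives an $(\alpha,0)$-optimistic pair.

For the converse, let $c=0$ and let $(x,\theta)$ be $(\alpha,0)$-optimistic. Then $u=W^{1/2}\theta$ satisfies $\|u\|_2\le\alpha$ and $\|Mu\|_q\ge\|M\|_{2\to q}$. It remains to normalize $u$. ∎

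## Appendix B: Proofs for Section 3

*Finite precision.* The set $\mathcal K$ is bounded, is described by linear matrix inequalities, and contains a ball of radius $1/\mathrm{poly}(d)$ around $(0,I/(2d))$. The functions $\Phi$ and $\Psi$ can be evaluated to any precision. They are Hölder continuous in their arguments and in $(b,M)$, with constants of polynomial bit length. Weak optimization from a membership oracle [15, Section 4.3] therefore applies to the body $\{(\mu,U,t):(\mu,U)\in\mathcal K,\ -1\le t\le\Phi(\mu,U)\}$. Moving the result slightly toward the interior point makes it exactly feasible.

Lines 2 and 3 need no eigenvalue gap. A decomposition computed to precision $\xi$ is close to an exact decomposition of a nearby point of $\mathcal K$, to which Theorem 2 applies. Each of the $d$ comparisons, made to precision $\xi$, loses $O(\xi)$. Finally, we shrink $\hat u$ and the vector $y$ of Proposition 2 slightly to ensure exact feasibility. The total loss is $O(\varepsilon)$ with $\log(1/\xi)$ polynomial in the input size and $\log(1/\varepsilon)$.

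*Proof of Proposition 4.* Put $g=W^{-1/2}a$. For $\theta=c+W^{-1/2}u$, the maximum of $x^\top\theta$ over $\mathcal X$ is

$$F(u)=a^\top c+g^\top u+\|b+Mu\|_q,$$

and $F$ is $\Lambda$-Lipschitz. Let $e$ be a unit vector with $g\in\mathbb Re$, and let $P=I-ee^\top$. Every point of the unit ball has the form

$$u(\varphi,w)=\cos\varphi\;e+\sin\varphi\;Pw,\qquad\varphi\in[0,\pi],\quad\|w\|_2\le1,$$

and this expression is $1$-Lipschitz in $\varphi$. Restricting $\varphi$ to a grid of spacing $\varepsilon/(2\Lambda)$ thus loses at most $\varepsilon/2$.

For fixed $\varphi$, the term $g^\top u$ does not depend on $w$. Run lines 1 to 3 of `SignRound` with accuracy $\varepsilon/2$, replacing $(b,M)$ by $(b+\cos\varphi\,Me,\ \sin\varphi\,MP)$. The result $\hat w$ satisfies

$$F(u(\varphi,\hat w))\ge\max_{\|w\|_2\le1}F(u(\varphi,w))-\frac\varepsilon2,\qquad\|u(\varphi,\hat w)\|_2^2\le\cos^2\varphi+(p-1)\sin^2\varphi\le p-1 .$$

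The best grid point gives the required pair. ∎

*Proof of Proposition 5.* The first inequality is immediate. For the second, consider the convex set

$$\mathcal W=\Big\{w\in(0,\infty)^d:\sum_iw_i^{-p/(p-2)}\le1\Big\}.$$

For $w\in\mathcal W$, Hölder's inequality shows that $\mathcal E_w=\{x:\sum_ix_i^2/w_i\le1\}$ contains $B_{p,d}$. Moreover,

$$\Big(\max_{\mathcal E_w\times\Theta}x^\top\theta\Big)^2=\max_{\theta\in\Theta}\sum_iw_i\theta_i^2\le\max_{\mathcal K}\sum_iw_iY_i .$$

At every point of $\mathcal K$ we have $\inf_{w\in\mathcal W}\sum_iw_iY_i\le\Phi^{2/q}$. If all $Y_i$ are positive, take $w_i=Y_i^{q/2-1}\Phi^{2/q-1}$, which lies in $\mathcal W$ because $p/(p-2)=q/(2-q)$. In general, increase the $Y_i$ slightly and pass to the limit.

Since $\mathcal K$ is compact and convex, Sion's minimax theorem and Theorem 2 give

$$\inf_{w\in\mathcal W}\max_{\mathcal K}\sum_iw_iY_i=\max_{\mathcal K}\inf_{w\in\mathcal W}\sum_iw_iY_i\le\max_{\mathcal K}\Phi^{2/q}\le v\big(\sqrt{p-1}\big)^2 .\qquad∎$$

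## Appendix C: Proofs for Section 4

*Proof of Lemma 2.* First let $f\in\{\pm1\}^{\mathcal V}$. For $z\in\{\pm1\}^{\mathcal I}$, multiplying $f$ by $z_i$ on each part $\mathcal V_i$ multiplies every $f_e$ coordinatewise by $z$. The NO condition applies to these modified assignments too. Hence $f_e$ lies in any given coset of the code with probability at most $2^{k-K}+\delta$.

The character $z\mapsto z_{i_1}z_{i_2}z_{i_3}z_{i_4}$ is nontrivial because the indices are distinct. It equals $1$ on the code because they sum to zero. Its kernel is therefore a union of $2^{K-k-1}$ cosets, and $f_e$ lies in it with probability at most $\frac12+2^{K-k-1}\delta$. So the expectation is at most $2^{K-k}\delta$.

For $f\in[-1,1]^{\mathcal V}$, round each entry independently to a sign with the same mean. The four variables lie in different parts, so the expected product is unchanged. ∎

*Proof of Lemma 3.* The function $\psi$ is convex. By concavity of $y\mapsto y^{q/2}$,

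$$|1+t|^q=(1+2t+t^2)^{q/2}\le1+qt+\tfrac q2t^2,$$

so $\psi(t)\le t^2$. This gives $\psi(t)\le|t|^q$ for $|t|\le1$. For $|t|\ge1$ we have $\psi(t)\le(2|t|)^q+q|t|$. Hence $\psi(t)\le6|t|^q$ for all $t$.

By Taylor's theorem there is $t_0>0$ such that $\psi(t)\le(\kappa+\eta/2)t^2$ for $|t|\le t_0$. Combining this with $\psi(t)\le t^2$ gives, for all $t$,

$$\psi(t)\le(\kappa+\eta/2)t^2+t^4/t_0^2 .$$

Choose $\rho\in(0,1/2)$ with $(\kappa+\eta/2)/(1-2\rho)\le\kappa+\eta$. By convexity,

$$\psi(t_1+t_2+t_3)\le(1-2\rho)\,\psi\Big(\frac{t_1}{1-2\rho}\Big)+\rho\,\psi\Big(\frac{t_2}\rho\Big)+\rho\,\psi\Big(\frac{t_3}\rho\Big).$$

Bound the first term by the quartic estimate, the second by $\psi(t)\le t^2$, and the third by $\psi(t)\le6|t|^q$. ∎
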